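# Sharp stationarity rates for soft-max boosting

Claude

*Autonomous unpublished manuscript*

**Abstract** Soft-max boosting minimizes the expected cost of a soft-max decision rule, on $N$ examples and $K$ classes, by functional gradient descent. With a unit learning rate and a weak learner of edge $\gamma$, the known guarantee is that the smallest gradient norm over $T$ rounds is at most $\gamma^{-1}\sqrt{2/T}$. Under the same assumptions, we show that on every fixed problem with non-constant costs, the gradient norm of the last iterate is $\Theta(1/t)$. So is the gap between the risk and its limit, which may be suboptimal. For the binary loss, we bound the smallest gradient norm by $16(N+1)/(\gamma^2T)$ for every $T$.

We also prove lower bounds for weak learners that are only required to have edge $\gamma$. For two classes, real-valued hypotheses, $\gamma$ below an absolute constant and $T$ large, the last bound is optimal up to a constant factor. For general costs, no bound $\mathrm{poly}(N,1/\gamma)\,T^{-a}$ with $a>1/2$ holds. Finally, with binary classifiers, a normalized learning rate gives the bound $9/(\gamma^2\sqrt K\,T)$ for all costs and all $N$, and the last iterate converges geometrically in risk and gradient norm.

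## 1 Introduction

Most boosting algorithms minimize a convex surrogate of the classification risk. The sm-boost algorithm of Geist [3] smooths the risk itself with a stochastic decision rule, and descends along directions supplied by a weak learner [11]. Its main guarantee [3, Th. 1] is that, with an edge $\gamma$ and a unit learning rate, the gradient tends to zero and

$$\min_{t<T}\|\nabla R_N(\psi_t)\|_N\le \frac1\gamma\sqrt{\frac2T}. \tag{1}$$

This is the generic rate for smooth non-convex functions. It gives no rate for the last iterate, the risk or the decision rule.

We show that the true order on a fixed problem is $1/t$, for every positive edge. The reason is that the gradient can be small only when the risk is close to the risk of some deterministic rule. The number of rounds with a large gradient is therefore controlled by the number of such values. It is $N+1$ for the binary loss, but it can be exponential in $N$ for general costs. Our lower bounds show that both behaviors occur for suitable weak learners.

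Sec. 2 sets up the problem and reviews earlier work. Sec. 3 proves the finite-time and last-iterate bounds, for the algorithm and assumptions of [3]. Sec. 4 removes the dependence on $N$ by changing the learning rate. Sec. 5 contains the lower bounds, and Sec. 6 lists what remains open.

## 2 Problem statement

### 2.1 Risk and algorithm

There are $N$ distinct inputs $x_i$ and $K\ge2$ labels. Choosing label $y$ for $x_i$ costs $c_i(y)\in[0,1]$. The binary loss is $c_i(y)=\mathbb I_{\{y\ne y_i\}}$. We assume that some vector $c_i$ is not constant, since otherwise the risk is constant.

A score function $\psi$ is identified with the $N\times K$ array of its values on the data. Arrays carry the inner product $\langle\psi,h\rangle_N=\frac1N\sum_i\langle\psi(x_i),h(x_i)\rangle$. For $z\in\mathbb R^K$, let

$$g_y(z)=\frac{e^{z_y}}{\sum_{y'}e^{z_{y'}}},\qquad f_i(z)=\langle c_i,g(z)\rangle,\qquad \phi_i(z)_y=g_y(z)\big(c_i(y)-f_i(z)\big).$$

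The risk is $R_N(\psi)=\frac1N\sum_if_i(\psi(x_i))$, and its gradient has rows $\phi_i(\psi(x_i))$ [3, Prop. 2]. Each row sums to zero, and the gradient never vanishes.

At round $t\ge0$, write $\nabla_t=\nabla R_N(\psi_t)$. The weak learner returns $h_t\neq0$, and sm-boost sets

$$\psi_{t+1}=\psi_t-\alpha_td_t,\qquad d_t=\frac{\langle\nabla_t,h_t\rangle_N}{\|h_t\|_N^2}\,h_t .$$

We take $\alpha_t=1$, except in Sec. 4. We use the notation

$$R_t=R_N(\psi_t),\quad G_t=\|\nabla_t\|_N,\quad U_t=\frac1N\sum_i\|\phi_i(\psi_t(x_i))\|_1,\quad \gamma_t=\frac{|\langle\nabla_t,h_t\rangle_N|}{G_t\|h_t\|_N}.$$

The weak learner *has edge $\gamma$* if $\gamma_t\ge\gamma>0$ for all $t$. This holds when $h_t$ is the best direction in a hypothesis space with edge $\gamma$ in the sense of [4] and [3, Def. 1]. It is the only property of the weak learner used to prove (1). Our upper bounds hold for any $\psi_0$, and our lower bounds start from the default $\psi_0=0$.

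Finally, let $V$ be the set of risks of deterministic rules,

$$V=\Big\{\tfrac1N\textstyle\sum_ic_i(z_i):z_1,\dots,z_N\text{ labels}\Big\},$$

and let $n(\varepsilon)$ be the least number of closed intervals of length $\varepsilon$ that cover $V$. Set $\kappa=2\sqrt{(K-1)/K}$ for the binary loss, and $\kappa=\sqrt K$ for other costs. In both cases $\sqrt2\le\kappa\le\sqrt K$.

### 2.2 Motivation

Rates faster than (1) are known in three neighboring settings.

For *convex* losses, Telgarsky [14] obtains fast boosting rates by comparing the loss with its derivatives. The soft-max risk is not convex, and its gradient also fades on badly misclassified points.

For *exact* gradients ($\gamma=1$), sm-boost is the soft-max policy gradient method on a contextual bandit. Mei et al. [13] prove a $\Theta(1/t)$ rate, extended to all constant step sizes in [10]. Mei et al. [12] bound the Hessian by the gradient and deduce that normalized steps converge geometrically. Our Lemma 1 and Sec. 4 adapt these two ideas. Lin et al. [9] obtain a $1/t$ rate for bandits with linear features, under conditions on the features that force convergence to the optimum. These upper bounds require the probability of the best action to stay away from zero, which a positive edge does not ensure.

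For *bounded* trajectories, the Kurdyka–Łojasiewicz inequality [7] yields convergence of descent methods [1]. Josz [5] obtains an $o(1/t)$ rate for the smallest gradient norm of the gradient method, through a length bound involving the number of critical values. Our counting argument follows the same principle. His theorem does not apply here: the scores diverge, there is no critical point, and the rate $o(1/t)$ is false by Th. 2.

## 3 Analysis

### 3.1 Two lemmas

The first lemma concerns a single example, so we drop the index $i$. We recompute the Hessian because the expression in the proof of [3, Lemma 1] omits its off-diagonal terms. The statement of that lemma is unaffected.

**Lemma 1** *Let $z,v\in\mathbb R^K$, let $\omega=\max_yv_y-\min_yv_y\le\sqrt2\|v\|$, and let $E=f(z+v)-f(z)-\langle\phi(z),v\rangle$. Then:*

1. *$|E|\le\|v\|^2/4$ and $\|\phi(z+v)-\phi(z)\|\le\|v\|/2$.*
2. *$\|\nabla^2f(z)v\|_1\le\frac32\omega\|\phi(z)\|_1$, and $e^{-3\omega/2}\|\phi(z)\|_1\le\|\phi(z+v)\|_1\le e^{3\omega/2}\|\phi(z)\|_1$.*
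3. *$|E|\le\frac14\omega^2e^{3\omega/2}\|\phi(z)\|_1$.*

*Proof* Put $\bar v=\langle g,v\rangle$. Differentiating $\phi$ and using $\sum_y\phi_y=0$, we get

$$(\nabla^2f\,v)_y=\phi_y(v_y-\bar v)-g_y\langle\phi,v\rangle,\qquad \langle v,\nabla^2f\,v\rangle=\sum_y\phi_y(v_y-\bar v)^2 .$$

Since $|\phi_y|\le g_y$, the quadratic form is bounded in absolute value by the variance of $v$ under $g$. This variance is at most $\omega^2/4\le\|v\|^2/2$, which gives item 1.

Next, $|v_y-\bar v|\le\omega$ and $|\langle\phi,v\rangle|\le\omega\|\phi\|_1/2$. This gives the first inequality of item 2, and Grönwall's lemma gives the others.

Finally, the positive and negative parts of $\phi$ both have mass $\|\phi\|_1/2$. The quadratic form is therefore at most $\omega^2\|\phi\|_1/2$ in absolute value. Item 3 follows from item 2 and Taylor's formula. ∎

We have $\langle\nabla_t,d_t\rangle_N=\|d_t\|_N^2=\gamma_t^2G_t^2$. For $\alpha_t=1$, item 1 thus gives

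$$R_t-R_{t+1}\ge\tfrac34\|d_t\|_N^2=\tfrac34\gamma_t^2G_t^2. \tag{2}$$

The second lemma is a Łojasiewicz inequality that refers to the nearest element of $V$ instead of the minimum. Its constant does not depend on the current rule.

**Lemma 2** *At any score function, $\|\phi_i\|_1\le\kappa\|\phi_i\|$ for every $i$, and*

$$\operatorname{dist}(R_t,V)\le U_t\le\kappa G_t,\qquad G_t\le\sqrt{N/2}\;U_t,\qquad G_t\le\frac1{2\sqrt2}.$$

*Proof* For $\kappa=\sqrt K$, the first claim is the Cauchy–Schwarz inequality. For the binary loss, $\phi_i$ has one negative entry $-s$ and $K-1$ positive entries with sum $s$. So $\|\phi_i\|_1=2s$ and $\|\phi_i\|^2\ge s^2K/(K-1)$. Averaging the first claim over $i$ gives $U_t\le\kappa G_t$.

For each $i$, choose a label $z_i$ whose cost is nearest to $f_i$. Then

$$|c_i(z_i)-f_i|\le\sum_yg_y\,|c_i(y)-f_i|=\|\phi_i\|_1 .$$

Averaging gives $\operatorname{dist}(R_t,V)\le U_t$.

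A vector with zero sum satisfies $\|\phi_i\|\le\|\phi_i\|_1/\sqrt2$, which gives $G_t\le\sqrt{N/2}\,U_t$. Also, $\|\phi_i\|_1$ is the mean absolute deviation of a variable in $[0,1]$, so it is at most $1/2$. This gives the last bound. ∎

### 3.2 A finite-time bound

**Theorem 1** *Let $\alpha_t=1$. For any hypotheses $h_t$ and any $\varepsilon>0$,*

$$\sum_{t:\,G_t\ge\varepsilon}\gamma_t^2\le\frac{8\kappa\,n(\varepsilon)}{\varepsilon}.$$

*If the weak learner has edge $\gamma$, at most $8\kappa n(\varepsilon)/(\gamma^2\varepsilon)$ rounds of the whole run have $G_t\ge\varepsilon$. In particular, for every $T\ge1$,*

$$\min_{t<T}G_t\le\frac{8\kappa|V|}{\gamma^2T},\qquad\text{and for the binary loss}\qquad \min_{t<T}G_t\le\frac{16(N+1)}{\gamma^2T}.$$

*Proof* Define $\xi(r)=\max\{\varepsilon,\operatorname{dist}(r,V)/\kappa\}$, which is $(1/\kappa)$-Lipschitz. Consider a round with $G_t\ge\varepsilon$, and put $\xi_t=\xi(R_t)$. Lemma 2 gives $\xi_t\le G_t$, hence $\xi_t/\kappa\le1/4$. By (2), the risk decreases by at least $x=\frac34\gamma_t^2\xi_t^2$. Therefore

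$$\int_{R_{t+1}}^{R_t}\frac{dr}{\xi(r)^2}\ge\int_0^x\frac{ds}{(\xi_t+s/\kappa)^2}=\frac{\frac34\gamma_t^2}{1+\frac34\gamma_t^2\xi_t/\kappa}\ge\frac{12}{19}\gamma_t^2 .$$

The intervals $[R_{t+1},R_t]$ have disjoint interiors. Now cover $V$ by $n(\varepsilon)$ intervals $I$ of length $\varepsilon$. Each satisfies

$$\int_{\mathbb R}\frac{dr}{\max\{\varepsilon,\operatorname{dist}(r,I)/\kappa\}^2}=\frac{1+4\kappa}{\varepsilon},$$

and $\xi^{-2}$ is at most the sum of these integrands. Since $\frac{19}{12}(1+4\kappa)\le8\kappa$ for $\kappa\ge\sqrt2$, the first claim follows.

For the last claims, take $\varepsilon=\min_{t<T}G_t$ and use $n(\varepsilon)\le|V|$. For the binary loss, $|V|=N+1$ and $\kappa<2$. ∎

Since $n(\varepsilon)\le\lceil1/\varepsilon\rceil$, Th. 1 recovers the number of rounds implied by (1), up to a factor $O(\kappa)$. For the binary loss, it improves on (1) once $T$ exceeds a constant times $N^2/\gamma^2$. Costs that are multiples of $1/m$ have $|V|\le mN+1$. The first inequality needs no assumption on $h_t$, so it also holds along every run of the subsampled algorithm [3, Alg. 2] with $\alpha_t=1$.

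For binary classifiers, $h_t\in\{-1,1\}^{N\times K}$, the assumption of [3] already limits $N$. It requires an edge on every gradient, and gradients can be arbitrarily close to an array with only two nonzero entries. This forces

$$\gamma^2\le\frac{2}{NK}. \tag{3}$$

For the binary loss, Th. 1 then gives $\min_{t<T}G_t\le64/(K\gamma^4T)$.

### 3.3 The last iterate

**Theorem 2** *Let $\alpha_t=1$, and let the weak learner have edge $\gamma$. Then $R_t$ decreases to some $R_\infty\in V$. With $\Delta_t=R_t-R_\infty$,*

$$\limsup_{t\to\infty}t\Delta_t\le\frac{\kappa^2}{4\gamma^2},\qquad \frac{2}{3\kappa N}\le\liminf_{t\to\infty}tG_t\le\limsup_{t\to\infty}tG_t\le\frac{\kappa^3\sqrt N}{\gamma^3}.$$

*Moreover, $U_t\le4\kappa\Delta_t/\gamma$ for all $t$, and both $G_t$ and $\Delta_t$ are $\Theta(1/t)$. For each $i$, the expected cost $f_i(\psi_t(x_i))$ converges to an entry $c_i^\infty$ of $c_i$, and the labels with any other cost have probability $O(1/t)$.*

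*Proof* By (2), $R_t$ decreases strictly and $G_t\to0$. Hence $U_t\to0$. Write $f_{i,t}$, $\phi_{i,t}$ and $d_{i,t}$ for the values at example $i$ and round $t$.

*Step 1: bounded variation.* By the Cauchy–Schwarz inequality, the edge assumption and (2),

$$B_t:=\frac1N\sum_i\|d_{i,t}\|\Big(\|\phi_{i,t}\|+\tfrac14\|d_{i,t}\|\Big)\le\Big(\frac1\gamma+\frac14\Big)\|d_t\|_N^2\le\frac5{3\gamma}(R_t-R_{t+1}).$$

Item 1 of Lemma 1 gives $\frac1N\sum_i|f_{i,t+1}-f_{i,t}|\le B_t$. So each $f_{i,t}$ converges to some $c_i^\infty$.

We have $g_y|c_i(y)-f_{i,t}|\le NU_t$ for every label $y$. Thus each label with $c_i(y)\ne c_i^\infty$ has probability $O(U_t)$, and the total probability $p_{i,t}$ of the labels of cost $c_i^\infty$ tends to one. In particular, $c_i^\infty$ is an entry of $c_i$, and $R_\infty\in V$.

At the point $\psi_t-sd_t$, with $0\le s\le1$, row $i$ of the gradient has Euclidean norm at most $\|\phi_{i,t}\|+s\|d_{i,t}\|/2$. Its $\ell_1$ norm is at most $\kappa$ times this. Integrating the first inequality of item 2 over $s$ gives

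$$|U_{t+1}-U_t|\le\frac{3\kappa}{\sqrt2}B_t\le\frac{4\kappa}\gamma(R_t-R_{t+1}).$$

Summing from $t$ to infinity yields $U_t\le4\kappa\Delta_t/\gamma$.

*Step 2: upper bounds.* Since $\phi_{i,t}$ sums to zero,

$$\tfrac12\|\phi_{i,t}\|_1=\sum_yg_y\,(f_{i,t}-c_i(y))_+\ge p_{i,t}\,(f_{i,t}-c_i^\infty).$$

Hence $\Delta_t\le(1+o(1))U_t/2\le(1+o(1))\kappa G_t/2$.

The oscillation $\omega$ of each row $d_{i,t}$ is at most $\sqrt{2N}\,G_t\le NU_t$, which tends to zero. So does each $\|\phi_{i,t}\|_1$. By item 3, the Taylor remainder of the risk is $o(\|d_t\|_N^2)$, and

$$\Delta_t-\Delta_{t+1}=(1+o(1))\,\gamma_t^2G_t^2. \tag{4}$$

It follows that

$$\frac1{\Delta_{t+1}}-\frac1{\Delta_t}\ge\frac{\Delta_t-\Delta_{t+1}}{\Delta_t^2}\ge(1-o(1))\frac{4\gamma^2}{\kappa^2}.$$

Summing gives the bound on $t\Delta_t$. The upper bound on $tG_t$ follows from $G_t\le\sqrt{N/2}\,U_t\le3\kappa\sqrt N\Delta_t/\gamma$.

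*Step 3: lower bounds.* Item 2 with $\omega\le NU_t$ gives $U_{t+1}\ge e^{-3NU_t/2}U_t$. So $1/U_{t+1}-1/U_t\le\frac32N+o(1)$, and $\liminf tU_t\ge2/(3N)$. It remains to use $G_t\ge U_t/\kappa$ and $\Delta_t\ge\gamma U_t/(4\kappa)$. ∎

For the binary loss, the constant $\kappa^2/(4\gamma^2)=(K-1)/(K\gamma^2)$ is attained for all $N$, $K$ and $\gamma$. Start from $\psi_0=0$, and let $h_t$ be $\nabla_t$ plus a constant array, chosen so that $\gamma_t=\gamma$. By symmetry, every example gives probability $1-R_t$ to its true label and spreads the rest evenly. Then $R_\infty=0$ and $G_t^2=\frac K{K-1}R_t^2(1-R_t)^2$. By (4), $t\Delta_t\to(K-1)/(K\gamma^2)$.

The limit $R_\infty$ cannot be replaced by the minimal risk. Take $K=2$, the binary loss, $\psi_0=0$, and binary classifiers with $h(x,1)=-h(x,2)$. Steps along one such classifier leave the direction of the gradient unchanged. The first classifier can therefore be selected forever, and $R_\infty$ is then its training error. This weakness of sigmoidal losses is known [2, 11].

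## 4 A normalized learning rate

Suppose now that the $h_t$ are binary classifiers, as in the implementation of [3]. Put $\theta_t=\langle\nabla_t,h_t\rangle_N/U_t\in[-1,1]$, the usual weighted correlation in boosting. We choose $\alpha_t=K/(4U_t)$, so that

$$\psi_{t+1}=\psi_t-\tfrac14\theta_th_t. \tag{5}$$

This costs $O(NK)$ operations per round, and the weak learner is called as before. Since $\|h_t\|_N=\sqrt K$, Lemma 2 gives $|\theta_t|=\gamma_t\sqrt K\,G_t/U_t\ge\gamma_t$.

**Theorem 3** *Run (5) with binary classifiers. If the weak learner has edge $\gamma$, then for all costs, all $N$ and all $T\ge1$,*

$$\sum_{t\ge0}G_t\le\frac9{\gamma^2\sqrt K},\qquad\text{so}\qquad\min_{t<T}G_t\le\frac{9}{\gamma^2\sqrt K\,T}.$$

*Under the weaker assumption that $|\theta_t|\ge\theta>0$ for all $t$,*

$$\min_{t<T}U_t\le\min\Big\{\frac9{\theta^2T},\ \exp\Big(1-\frac{\theta^2T}{20|V|}\Big)\Big\}.$$

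*In that case $R_t$ decreases to some $R_\infty\in V$, and $\Delta_t$, $U_t$ and $G_t$ are all $O\big((1-\theta^2/9)^t\big)$, with constants that depend on the run.*

*Proof* Each row of the step has oscillation at most $|\theta_t|/2\le1/2$. By item 3 of Lemma 1,

$$R_t-R_{t+1}\ge\Big(\frac14-\frac{e^{3/4}}{16}\Big)\theta_t^2U_t\ge\frac{\theta_t^2U_t}9. \tag{6}$$

Also, $\theta_t^2U_t=\gamma_t^2KG_t^2/U_t\ge\gamma_t^2\sqrt K\,G_t$. Summing (6) gives the first claim, and also $\sum_tU_t\le9/\theta^2$.

Let $\varepsilon=\min_{t<T}U_t\le1$ and $\xi(r)=\max\{\varepsilon,\operatorname{dist}(r,V)\}$. For $t<T$, the risk decreases by at least $\theta^2\xi(R_t)/9$. As $\xi$ is 1-Lipschitz,

$$\int_{R_{t+1}}^{R_t}\frac{dr}{\xi(r)}\ge\ln\Big(1+\frac{\theta^2}9\Big)\ge\frac{\theta^2}{10}.$$

Since $\int_0^1dr/\xi(r)\le2|V|\ln(e/\varepsilon)$, the exponential bound follows.

Finally, $U_t\to0$ and $V$ is finite, so $R_\infty\in V$ by Lemma 2. For large $t$, the element of $V$ nearest to $R_t$ is $R_\infty$. Then $\Delta_t\le U_t$, and (6) gives $\Delta_{t+1}\le(1-\theta^2/9)\Delta_t$. By item 2 and (6),

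$$U_t-U_{t+1}\le\tfrac34|\theta_t|U_t\le\frac7\theta(R_t-R_{t+1}).$$

Summing gives $U_t\le7\Delta_t/\theta$, and $G_t\le\sqrt{N/2}\,U_t$ completes the proof. ∎

The first bound is the square of the right-hand side of (1), times $9/(2\sqrt K)$. The assumption on $\theta$ is not subject to the restriction (3).

## 5 Lower bounds

We return to $\alpha_t=1$. The weak learners below have the stated edge at every round, but they need not return the best direction in a fixed hypothesis space. The results thus describe what can be deduced from the edge alone.

Take $K=2$. Order the labels of each example so that their costs are $(0,\delta_i)$, and define the margin $m_i=\psi(x_i,1)-\psi(x_i,2)$. Row $i$ of the gradient is $(-w_i,w_i)$, where $w_i=\delta_i\sigma'(m_i)$ and $\sigma$ is the logistic function. The function $\sigma'$ is even, its logarithm is 1-Lipschitz, and

$$\tfrac14e^{-|m|}\le\sigma'(m)\le\min\{\tfrac14,e^{-|m|}\}.$$

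For vectors in $\mathbb R^N$, we also write $\langle w,s\rangle_N=\frac1N\sum_iw_is_i$. If $h_t$ has rows $(\nu_i-s_i,\nu_i+s_i)$ and $A^2=\|s\|_N^2+\|\nu\|_N^2$, then

$$G_t=\sqrt2\,\|w\|_N,\qquad\gamma_t=\frac{|\langle w,s\rangle_N|}{A\|w\|_N},\qquad m\leftarrow m+\frac{2\langle w,s\rangle_N}{A^2}\,s. \tag{7}$$

### 5.1 The binary loss

The following lemma turns a path of margins into a run of the algorithm.

**Lemma 3** *Consider a segment from $m$ to $m+s$, with $\|s\|_\infty\ge1$. Assume that, for some $\chi\in(0,1]$, all its points satisfy*

$$\langle w,s\rangle_N\ge\chi\|w\|_N\|s\|_N,\qquad\|w\|_N\le\frac{\|s\|_N}{2\|s\|_\infty}.$$

*Let $W$ be the maximum of $\|w\|_N$ on the segment, and let $\gamma\le\chi/3$. Then a real-valued weak learner with edge $\gamma$ can move the margins along the segment, ending exactly at $m+s$, in at least $\chi\|s\|_N/(4\gamma^2W)$ rounds.*

*Proof* Cut the segment into $\lceil\|s\|_\infty\rceil\le2\|s\|_\infty$ equal pieces, each with displacement $s'$. Fix a piece, and let $W'$ be the maximum of $\|w\|_N$ on it. Then $\|s'\|_N\ge W'$. Since $\|s'\|_\infty\le1$, we also have $\|w\|_N\ge W'/e$ on the piece. Put

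$$X=\frac{\chi\|s'\|_N}{2\gamma^2W'}\ge\frac{9\|s'\|_N}{2\chi W'}\ge\frac92,\qquad k=\lfloor X\rfloor\ge\frac X2 .$$

At every point of the piece, $2k\langle w,s'\rangle_N\ge X\chi W'\|s'\|_N/e\ge\|s'\|_N^2$. So we can use the direction $s'$ in (7), with $\nu$ chosen such that $A^2=2k\langle w,s'\rangle_N$. The margins then move by exactly $s'/k$, and

$$\gamma_t^2=\frac{\langle w,s'\rangle_N}{2k\|w\|_N^2}\ge\frac{\chi\|s'\|_N}{2XW'}=\gamma^2 .$$

The piece takes $k\ge\chi\|s'\|_N/(4\gamma^2W)$ rounds. Summing over the pieces gives the claim. ∎

**Theorem 4** *There is an absolute constant $c_0>0$ with the following property. Take $K=2$, the binary loss, $N\ge3$ and $0<\varepsilon\le c_0$. Assume either that $\gamma\le c_0/\sqrt N$, or that $\gamma\le c_0$ and $\varepsilon\le c_0e^{-\sqrt N}/N$. Then some real-valued weak learner with edge $\gamma$ gives*

$$G_t\ge\varepsilon\quad\text{for all }\ t<c_0\,\frac{\min\{N,1/\varepsilon\}}{\gamma^2\varepsilon}.$$

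*Proof* We write $\gtrsim$ for an inequality up to an absolute constant. Put $u=26\varepsilon$, and take $c_0$ small enough that $u\le1/600$. Then $b=\lceil100uN\rceil$ is at most $N/3$.

Form $J=\lfloor N/(3b)\rfloor\gtrsim\min\{N,1/\varepsilon\}$ disjoint blocks of $b$ examples. Each block has mass $p=b/N\ge100u$. The remaining examples form the *reservoir*, of mass $q\ge2/3$. Define

$$L=\ln\frac1u,\qquad D=\ln\frac{36}p,\qquad\ell=L-D=\ln\frac{p}{36u}\ge1,\qquad\mu=\frac{D\sqrt p}6\le\frac2e .$$

The first segment takes the reservoir from margin $0$ to $L$, and all blocks from $0$ to $-L$. All weights $w_i$ are equal along it, and lie in $[u/4,1/4]$. Lemma 3 applies with $\chi=1/3$.

We then treat the blocks one at a time. The active block follows the four segments below, while the other blocks rest at $\pm L$.

| Segment | Reservoir margin | Margin of the active block |
|---|---|---|
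| 1 | $L\to L+1$ | $-L$ |
| 2 | $L+1\to L+1+\mu$ | $-L\to-\ell$ |
| 3 | $L+1+\mu\to L-\mu$ | $-\ell\to\ell$ |
| 4 | $L-\mu\to L$ | $\ell\to L$ |

Let $w_*$ be the weight of a reservoir example, and $w_B$ that of an example in the active block. On all four segments,

$$\frac u{4e^2}\le w_*\le eu,\qquad\|w\|_N\le eu+\sqrt p\,w_B\le\frac{\sqrt p}2 .$$

Hence $G_t\ge\sqrt{2q}\,u/(4e^2)\ge\varepsilon$. Each segment also has $\|s\|_\infty\ge1$ and $\|s\|_N\ge\sqrt p\,\|s\|_\infty$. To apply Lemma 3, it remains to find $\chi$.

On segment 1, we have $\langle w,s\rangle_N=qw_*\gtrsim u$ and $\|w\|_N\le u$. So $\chi\gtrsim1$, and this segment takes $\gtrsim1/(\gamma^2u)$ rounds.

On segments 2 and 4, the direction is proportional to the vector equal to $1$ on the reservoir and $6/\sqrt p$ on the block. This vector has norm at most $\sqrt{37}$. Its inner product with $w$ is $qw_*+6\sqrt p\,w_B\gtrsim\|w\|_N$. So $\chi\gtrsim1$.

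On segment 3, the direction is proportional to the vector equal to $1$ on the block and $-\lambda$ on the reservoir, where $\lambda=(1+2\mu)/(2\ell)\le3/(2\ell)$. Here $w_B\ge e^{-\ell}/4=9u/p$. The inner product with $w$ is therefore at least $pw_B-\frac32eu\ge pw_B/2$, and $\|w\|_N\le2\sqrt p\,w_B$. So we can take

$$\chi=\frac{\sqrt p}{4(\sqrt p+\lambda)}\gtrsim\min\{1,\ell\sqrt p\}.$$

We always have $\ell\sqrt p\ge1/\sqrt N$. If $\varepsilon\le e^{-\sqrt N}/(936N)$, then $\ell\ge\sqrt N$, and so $\ell\sqrt p\ge1$. For small $c_0$, either assumption of the theorem thus gives $\gamma\le\chi/3$ on every segment. The $J$ copies of segment 1 supply the required number of rounds. ∎

In both ranges, Th. 4 matches Th. 1 up to an absolute constant, simultaneously in $N$, $\gamma$ and $\varepsilon$. In particular, fix $N\ge3$ and $\gamma\le c_0$. For every large enough $T$, some run has $\min_{t<T}G_t\ge c_0N/(\gamma^2T)$.

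### 5.2 General costs

For general costs, the factor $|V|$ cannot be replaced by a polynomial. We make the margins run through a binary counter, in the spirit of the Klee–Minty example [6]. Exponential delays of a different kind are known for exact policy gradients in Markov decision processes [8].

**Theorem 5** *Let $K=2$, $N\ge2$ and $T=N4^{N-2}$. There are costs in $[0,1]$, and a weak learner that returns binary classifiers with edge $1/(6N(N+1))$, such that*

$$\min_{t<T}G_t\ge\frac1{63\sqrt T}.$$

*Consequently, no bound $\min_{t<T}G_t\le\mathrm{poly}(N,1/\gamma)\,T^{-a}$ with $a>1/2$ holds for all costs and all weak learners with edge $\gamma$.*

*Proof* Set

$$\beta=\tfrac12\big(1-\tfrac1N\big),\quad\delta_i=\beta^{i-1},\quad u=\delta_N/e,\quad L_i=\ln(\delta_i/u)\ge1,\quad\eta=\tfrac1{2N}.$$

Then $2^{1-N}/e^2\le u\le2^{1-N}/e$ and $L_i-L_{i+1}>\ln2>\eta$. Call example $i$ *up* if $m_i\in[L_i,L_i+\eta]$, and *down* if $m_i\in[-L_i-\eta,-L_i]$. In either case $w_i\le u$.

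The run is divided into phases, each with a leader $j$. The first phase has $j=1$. Afterwards, the leader is the largest index that is down, and the construction stops when there is none. A phase ends as soon as $m_j\ge L_j$. During a phase, we set

- $s_j=1$;
- $s_i=-1$ if $i>j$, $m_i>-L_i$ and $m_i+m_j\ge0$;
- $s_i=0$ otherwise.

With $\nu_i=1-|s_i|$, this defines a binary classifier with $A=1$. By (7), the margins move by $a_ts$, where $a_t=2\langle w,s\rangle_N$.

We check by induction that $0<a_t\le\eta$. We check at the same time that each phase leaves its leader up, all $i>j$ down, and all $i<j$ unchanged.

For $i>j$, the sum $m_i+m_j$ starts the phase at a nonpositive value. Indeed, it is zero in the first phase, and $i$ starts up in later phases. As long as $m_i>-L_i$, this sum grows by at most $\eta$ in a round where it is negative, and is unchanged in other rounds. So $0\le m_i+m_j\le\eta$ whenever $s_i=-1$. Therefore

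$$\sum_{i:\,s_i=-1}w_i\le e^\eta\,\frac{\beta}{1-\beta}\,w_j\le\frac N{N-1}\cdot\frac{N-1}{N+1}\,w_j=\frac N{N+1}\,w_j .$$

It follows that

$$\frac{2w_j}{N(N+1)}\le a_t\le\frac{2w_j}N\le\eta. \tag{8}$$

Since $|m_j|\le L_j+\eta$, we have $w_j\ge ue^{-\eta}/4\ge u/6$. So the phase ends, with its leader up. At that time, no $i>j$ has $m_i>-L_i$, since this would give $m_i+m_j>L_j-L_i>\eta$. Each such $i$ has stopped within $\eta$ of $-L_i$, so it is down. This completes the induction.

In every round, an example with $s_i=0$ is up or down, so $w_i\le u\le6w_j$. An example with $s_i=-1$ has $w_i\le w_j$. Thus $\|w\|_N\le6w_j$, and (7) and (8) give $\gamma_t\ge1/(6N(N+1))$. Also,

$$G_t\ge\sqrt{\frac2N}\,w_j\ge\sqrt{\frac2N}\,\frac{2^{1-N}}{6e^2}\ge\frac1{63\sqrt T}.$$

It remains to count the rounds. Read "down" as the digit 1 and "up" as the digit 0, with example $N$ least significant. The first phase produces the number $2^{N-1}-1$, and each later phase subtracts one. So there are at least $2^{N-2}$ later phases.

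In each of them, the leader crosses the interval $[-L_j,-L_j+1]$. Until it has done so, $w_j\le eu$, and (8) gives $a_t\le2^{2-N}/N$. Each later phase therefore takes at least $N2^{N-2}$ rounds, for a total of at least $T$.

The last claim follows because $N=O(\log T)$ and $1/\gamma=O(\log^2T)$. ∎

## 6 Conclusion

Under the assumptions that gave the rate $1/\sqrt T$, the gradient norm of sm-boost decays as $\Theta(1/t)$ on every fixed problem with non-constant costs. The time needed to reach a small gradient depends on the set of deterministic risks. The resulting bound is linear in $N$ for the binary loss, while for general costs the slower rate can persist for exponentially many rounds. With binary classifiers, normalizing the learning rate gives a $1/T$ bound that is uniform in the costs and in $N$.

These results concern stationarity of the empirical risk, and do not assert global optimality or generalization. Two questions about the rates remain open. The first is the exact finite-time complexity outside the two ranges of Th. 4. The second is whether the lower bounds of Sec. 5 survive when the weak learner must return the best direction in a fixed hypothesis space. The $\Omega(1/t)$ bound of Th. 2 does hold in that case.
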